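# A SHORT PROOF OF THE STONE–STANSHINE–PERSINGER THEOREMS ON OPTIMAL SEARCH AMONG FALSE TARGETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stone, Stanshine and Persinger determined the plans which, within a class of nonadaptive plans, minimize the mean time to find a stationary target among Poisson-distributed false targets. They assume diminishing returns for broad search and treat two cases. In the first, real and false targets are equally detectable and contact investigation also has diminishing returns. In the second, conditions on the detection and identification laws make it best to finish each investigation at once. This paper gives a short, self-contained proof of both results. After a common multiplier argument, each reduces to a one-line pointwise inequality. In the first case the value of a contact is a supremum of affine functions of the multiplier. This replaces the estimates of the original proof and shows that its growth hypothesis is unnecessary. The hypotheses of the second result are also weakened.

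## 1. Introduction

The subject of this paper is the pair of optimal search plans given by Stone, Stanshine and Persinger in Theorems 4.1 and 4.2 of [8]. Their work extends that of Stone and Stanshine [7] by allowing the searcher to break off the investigation of a contact and resume it later. The proofs in [8] pass through two general allocation theorems and a corollary, and refer to [7] for two further steps. Here both plans are derived directly from the model, which we now recall.

A stationary target has probability density $f$ on a region $R$ of Euclidean space. False targets form an independent Poisson process with intensity $\delta(x)\ge0$. *Broad search* produces contacts, and *contact investigation* determines whether a contact is the target. At the point $x$ these two kinds of effort are delivered at rates $U(x)>0$ and $\Lambda(x)>0$. Put $\rho=\delta/\Lambda$. All data are Borel measurable and may depend on $x$, which is often left out of the notation. A value at $\infty$ means a limit, and $0\cdot\infty=0$.

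Broad search of density $z$ contacts the target with probability $b(z)$ and a given false target with probability $\tilde b(z)$. These functions are continuous and nondecreasing, with $b(\infty)=1$. No effort yields no contacts, so $b(0)=\tilde b(0)=0$. (This normalization is tacit in [8], where, for instance, $b$ is inverted on all of $[0,1]$.)

Investigation effort $w$ identifies the target with probability $a(w)$ and a false target with probability $A(w)$. Here $a$ is a probability distribution function on $[0,\infty)$. If at most $w$ is spent on a false target, the mean effort spent is
$$\alpha(w)=\int_0^w[1-A(y)]\,dy .$$
The densities of success probability and of expected time are therefore
$$p(x,z,w)=f\,b(z)a(w),\qquad c(x,z,w)=\frac zU+\rho\,\tilde b(z)\alpha(w),$$
for $0\le z<\infty$ and $0\le w\le\infty$.

A *plan* prescribes, for each broad search time $s\ge0$, a broad search density $m(x,s)\in[0,\infty)$ and a ceiling $\lambda(x,s)\in[0,\infty]$ on the effort to be spent on any contact at $x$. Both are Borel in $x$ and nondecreasing in $s$. In addition, $\lambda(x,\cdot)$ is continuous, $m(x,0)=0$, and
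$$\int_R\frac{m(x,s)}{U}\,dx=s\qquad\text{for } s\ge0. \tag{1.1}$$
The class of plans is denoted by $\Phi$. Its members are nonadaptive, in that $m$ and $\lambda$ do not depend on the contacts actually made.

For a plan in $\Phi$, put
$$P(s)=\int_R p(x,m(x,s),\lambda(x,s))\,dx,\qquad C(s)=\int_R c(x,m(x,s),\lambda(x,s))\,dx ,$$
and $C(\infty)=\infty$. Then $P(0)=0$. For each $s$, (1.1) gives $m(x,s+)=m(x,s)$ for almost every $x$, so $P$ is right-continuous by bounded convergence. It is the distribution function of the broad search time $\tau\in[0,\infty]$ at which the target is found. The criterion of [8, (1.6)] is
$$\mu(m,\lambda)=E[C(\tau)]. \tag{1.2}$$
This equals $\int_0^\infty C\,dP$ when $P(\infty)=1$, and is infinite for a plan that may never find the target. The mean time to find the target is $\mu$ plus the mean time needed to investigate the target itself, and no plan affects the latter. A plan is called *optimal* if it minimizes $\mu$ over $\Phi$.

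## 2. Summary

In §3 we show that pointwise maximizers of $p-kc$ which vary continuously and monotonically with the multiplier $k$, and grow without bound as $k\downarrow0$, form an optimal plan. In §4 we exhibit such maximizers under either of two sets of conditions, each required for every $x\in R$.

Theorem 4.1 treats interrupted investigation under the following conditions.

**(2.1)**

- (a) $\tilde b=b$, and $b'$ is positive, continuous and strictly decreasing.
- (b) $A$ is continuous.
- (c) $a$ is differentiable, and $\zeta=a'/(1-A)$ is positive, continuous and strictly decreasing.

These are conditions (a)–(c) of [8, (2.1)]. That paper also requires that $\alpha(\infty)<\infty$ or that $\zeta(w)\le J/w^{1+\varepsilon}$ for some $J,\varepsilon>0$. We need neither.

Theorem 4.2 treats uninterrupted investigation under the following conditions.

**(2.2)**

- (a) $b'$ is positive, continuous and strictly decreasing.
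- (b) $\tilde b'$ is continuous, and $\tilde b'/b'$ is nondecreasing.
- (c) $\alpha(\infty)<\infty$, and $\alpha(w)\ge\alpha(\infty)a(w)$ for $w\ge0$.

These follow from [8, (2.2)]. Conditions (a) and (b) are among those listed there. For (c), it is assumed there that $\alpha/a$ is nonincreasing on $(0,\infty)$. The ratio then has the finite limit $\alpha(\infty)$ and is never below it, and the case $w=0$ follows by right-continuity. The further assumptions of [8] that $\tilde b'$ is positive and strictly decreasing and that $\tilde b/b$ is nondecreasing are not used.

## 3. An optimization theorem

The argument of this section follows a classical pattern. Pointwise maximization of a Lagrangian is the device of Everett [2]; see also Wagner [9]. Building a plan by lowering the multiplier goes back to Koopman [5] and is developed in [7] and [6, Chap. II]. Comparing plans at equal probabilities of success is the idea behind [8, Proposition 1.1].

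For $k>0$ write
$$\ell_k(z,w)=p(x,z,w)-k\,c(x,z,w).$$
Given functions $u(x,k)\in[0,\infty)$ and $v(x,k)\in[0,\infty]$, Borel in $x$, define
$$H(k)=\int_R\frac{u(x,k)}U\,dx,\qquad K=\sup\{k:H(k)>0\}. \tag{3.1}$$

**THEOREM 3.1.** *Suppose that for every $x\in R$:*

(i) *for each $k>0$, the pair $(u(x,k),v(x,k))$ maximizes $\ell_k$ over $[0,\infty)\times[0,\infty]$;*

(ii) *$u$, $v$ and $a(v)$ are continuous and nonincreasing in $k$, and $u$ is strictly decreasing where it is positive;*

(iii) *if $f(x)>0$, then $u\to\infty$ and $v\to\infty$ as $k\downarrow0$.*

*Then $H$ is finite and is a decreasing homeomorphism of $(0,K)$ onto $(0,\infty)$. If $\gamma$ is its inverse, then*
$$m^*(x,s)=u(x,\gamma(s)),\qquad\lambda^*(x,s)=v(x,\gamma(s))\qquad\text{for } s>0, \tag{3.2}$$
*with $m^*(x,0)=0$ and $\lambda^*(x,0)=\lambda^*(x,0+)$, is an optimal plan in $\Phi$.*

*Proof.* By (i), $\ell_k(u,v)\ge\ell_k(0,0)=0$. Hence
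$$u/U\le c(x,u,v)\le f/k. \tag{3.3}$$
Thus $H(k)\le1/k$, and $H$ is continuous by dominated convergence. It is strictly decreasing where positive, by (ii), and $H(0+)=\infty$, by (iii) and monotone convergence. This proves the assertion about $H$. Since $H(\gamma(s))=s$, condition (ii) now shows that $(m^*,\lambda^*)\in\Phi$.

Let $P^*$ and $C^*$ belong to this plan. By (ii), (iii) and bounded convergence, $P^*$ is continuous on $(0,\infty)$ and $P^*(\infty)=1$. As for every plan, $P^*(0+)=0$. By (3.3), $C^*(s)$ is finite for $s<\infty$.

Let $P$ and $C$ belong to any plan $(m,\lambda)\in\Phi$. Fix $q\in(0,1)$, and let $s_q$ and $s_q^*$ be the first times at which $P$ and $P^*$ are at least $q$, with $s_q=\infty$ if there is no such time. Then $0<s_q^*<\infty$ and $P^*(s_q^*)=q$. If $s_q<\infty$, take $k=\gamma(s_q^*)$ and integrate (i) over $R$ to obtain
$$q-kC(s_q)\le P(s_q)-kC(s_q)\le q-kC^*(s_q^*).$$
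So $C(s_q)\ge C^*(s_q^*)$, and this also holds if $s_q=\infty$. When $q$ is uniform on $(0,1)$, the quantiles $s_q$ and $s_q^*$ have distribution functions $P$ and $P^*$. Therefore (1.2) gives
$$\mu(m,\lambda)=\int_0^1C(s_q)\,dq\ \ge\ \int_0^1C^*(s_q^*)\,dq=\mu(m^*,\lambda^*).\qquad\blacksquare$$

## 4. Optimal search plans

If $\varphi$ is positive, continuous and strictly decreasing on $[0,\infty)$, extend its inverse by setting $\varphi^{-1}(y)=0$ for $y\ge\varphi(0)$ and $\varphi^{-1}(y)=\infty$ for $y\le\varphi(\infty)$. The result is a continuous nonincreasing map of $[0,\infty]$ to itself, with $\varphi^{-1}(0)=\infty$. Any function whose derivative has the sign of $\varphi-y$ is largest at $\varphi^{-1}(y)$.

Since $\varphi^{-1}(y)>z$ exactly when $\varphi(z)>y$, inversion preserves Borel dependence on $x$. Note also that $b'(\infty)=0$ under (2.1) or (2.2), because $b$ is bounded.

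### 4.1. Interrupted contact investigation

Assume (2.1). Where $f(x)=0$, put $u=v=0$. Elsewhere define
$$v=\zeta^{-1}\!\left(\frac{k\rho}{f}\right),\qquad h(k)=f\,a(v)-k\rho\,\alpha(v),\qquad u=(b')^{-1}\!\left(\frac{k}{Uh(k)}\right), \tag{4.1}$$
with $k/0=\infty$. The proof below shows that $0\le h\le f$. These $u$ and $v$ are the functions of [8, (4.4), (4.5)]. One may regard $h(k)$ as the net value of the contacts at $x$ when time has price $k$.

**THEOREM 4.1.** *Assume (2.1), and define $u$, $v$, $H$ and $K$ by (4.1) and (3.1). Then $H$ maps $(0,K)$ bijectively onto $(0,\infty)$, and the plan (3.2) belongs to $\Phi$ and is optimal in $\Phi$.*

*Proof.* We check (i)–(iii) of Theorem 3.1. They are immediate where $f(x)=0$, since there $\ell_k\le0=\ell_k(0,0)$. Let $f(x)>0$. Because $\tilde b=b$,
$$\ell_k(z,w)=b(z)\,[f a(w)-k\rho\alpha(w)]-kz/U .$$
The bracket has derivative $(1-A(w))(f\zeta(w)-k\rho)$, so it is largest at $w=v$. That is,
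$$h(k)=\sup_{0\le w<\infty}\,[f a(w)-k\rho\alpha(w)]. \tag{4.2}$$
In particular $0\le h\le f$, the lower bound coming from $w=0$. Put $r(k)=k/(Uh(k))\in(0,\infty]$. Then $u=(b')^{-1}(r(k))$ is finite, and the derivative of $b(z)h(k)-kz/U$ has the sign of $b'(z)-r(k)$. Hence
$$\ell_k(z,w)\le b(z)h(k)-kz/U\le b(u)h(k)-ku/U=\ell_k(u,v),$$
which is (i).

By (4.2), $h$ is a bounded supremum of nonincreasing affine functions of $k$. It is therefore nonincreasing and convex, and so continuous on $(0,\infty)$. It is positive for small $k$, as one sees by fixing a finite $w$ with $a(w)>0$. It follows that $r$ is continuous, nondecreasing, strictly increasing where finite, and tends to $0$ as $k\downarrow0$. Since $u=(b')^{-1}(r)$, $v=\zeta^{-1}(k\rho/f)$, and $a$ is continuous, (ii) and (iii) follow. $\blacksquare$

The interval called $(K_l,K_u)$ in [8] is our $(0,K)$, because $H$ is finite. Thus Theorem 4.1 contains Theorem 4.1 of [8].

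For an example not covered there, take
$$1-A(w)=\frac1{1+w},\qquad \zeta(w)=\frac{\kappa}{(e+w)\ln^2(e+w)},\qquad a(w)=\int_0^w\frac{\zeta(y)}{1+y}\,dy,$$
with $\kappa$ chosen so that $a(\infty)=1$. Conditions (b) and (c) of (2.1) hold, and the mean effort needed to identify the target is at most $\int_0^\infty\zeta=\kappa$. However, $\alpha(w)=\ln(1+w)$ is unbounded, and so is $w^{1+\varepsilon}\zeta(w)$ for every $\varepsilon>0$.

### 4.2. Immediate and uninterrupted contact investigation

Assume (2.2), and put $v=\infty$ everywhere. Where $f(x)=0$, put $u=0$. Elsewhere define, as in [8, (4.11)],
$$\hat r(z)=\frac{f\,b'(z)}{1/U+\rho\,\alpha(\infty)\tilde b'(z)},\qquad u=\hat r^{-1}(k). \tag{4.3}$$
The function
$$\frac f{\hat r}=\frac1{Ub'}+\rho\,\alpha(\infty)\frac{\tilde b'}{b'}$$
is positive and continuous, and increases strictly to $\infty$. So $\hat r$ decreases strictly to $0$, and $u$ is well defined and finite.

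**THEOREM 4.2.** *Assume (2.2), and define $u$, $H$ and $K$ by (4.3) and (3.1). Then $H$ maps $(0,K)$ bijectively onto $(0,\infty)$, and the plan (3.2), in which $\lambda^*\equiv\infty$, belongs to $\Phi$ and is optimal in $\Phi$.*

*Proof.* Points with $f(x)=0$ are again immediate. Let $f(x)>0$. Conditions (ii) and (iii) of Theorem 3.1 follow from the properties of $\hat r$ just noted.

The derivative of $\ell_k(z,\infty)$ has the sign of $\hat r(z)-k$, so this function of $z$ is largest at $u$. In particular $\ell_k(u,\infty)\ge\ell_k(0,\infty)=0$. Now $p(x,z,w)=a(w)p(x,z,\infty)$, while $c(x,z,w)\ge a(w)c(x,z,\infty)$ by (2.2)(c) and $a\le1$. Hence
$$\ell_k(z,w)\le a(w)\,\ell_k(z,\infty)\le a(w)\,\ell_k(u,\infty)\le\ell_k(u,\infty), \tag{4.4}$$
which is (i). $\blacksquare$

When $a=A$, condition (2.2)(c) has a simple meaning. The mean effort needed to finish an investigation already under way is at most the (finite) mean effort needed for a fresh one.

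## 5. Remarks

The model and both plans are due to the authors of [8]. So is the observation that, when $\tilde b=b$, the best investigation effort does not depend on the broad search effort. It underlies their Theorem 3.1, which they attribute to Stanshine. The convexity of a supremum of affine functions and the quantile representation of a mean are standard.

The simplification comes from three places.

1. In [8], a multiple of $h(k)/k$ is studied through the explicit formula for $v$. Its monotonicity is obtained from a Stieltjes integral estimate, and its divergence from two cases of the growth hypothesis. Formula (4.2) gives both facts without computation and without that hypothesis.
2. For uninterrupted investigation, [8] first minimizes cost on each level set of $p$ and then optimizes over the levels, using its Theorem 3.2 and Corollary 3.2. Inequality (4.4) replaces all of this.
3. The inversion of $H$ and the passage to mean time, which [8] refers to [7], are proved in §3 once for both plans. The bound needed for the inversion comes from comparison with the zero allocation.

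Nonadaptive search among false targets is also treated in Stone's monograph [6, Chap. VI]. The text of that chapter was not available to me, so the comparisons above are with [8]. The later papers of Dobbie [1] and Kalbaugh [4] concern different problems: plans that respond to the false targets found, and searches in which each contact must be accepted or rejected on the spot. For search without false targets, the counterpart of the limit $P^*(\infty)=1$ is recorded by Hong [3, Theorem 3.1].
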